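# Optimal Acceleration Exponent of Subgradient Methods for Nearly Ellipsoidal Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider convex, possibly nondifferentiable functions that satisfy a doubling condition on their growth and whose level sets lie within a factor $D>1$ of unknown ellipsoids centered at a minimizer. Let $\nu=1+\frac2\pi\arcsin\frac1D$. For Lipschitz constant $G$ and initial distance $R$, the dimension-free deterministic oracle complexity of this class is shown to be $(GR/\varepsilon)^{2/\nu+o(1)}$. As $D$ grows, the exponent moves continuously from the conjugate gradient value 1 to the subgradient value 2. Every exponent above $2/\nu$ is attained with $O(\log(GR/\varepsilon))$ stored vectors. If $f-\min f$ lies between $q/D^2$ and $q$, where $q$ is an unknown quadratic with Hessian at most $L$, the optimal error after $T$ calls has the exact order $LR^2T^{-\nu}$. If this Hessian is also at least $\mu>0$, the optimal order of the linear rate is attained with a number of stored vectors independent of accuracy and dimension.

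## 1. INTRODUCTION

We study the problem

$$\min_{x\in E}f(x)=f(x^\star)=f_\star, \tag{1}$$

where $f$ is a finite convex function on a finite-dimensional Euclidean space $E$ with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The function is accessible only through its values and subgradients. A point $x^0$ and a bound $R\ge\|x^0-x^\star\|$ are given. Our aim is to determine how much of the acceleration of conjugate gradients survives when $f$ is not differentiable. All estimates below are independent of $\dim E$.

If the subgradients are bounded by $G$, the subgradient method reaches accuracy $\varepsilon$ in $O((GR/\varepsilon)^2)$ steps, and this order is optimal in high dimension [1]. For $f(x)=\|B(x-x^\star)\|$, whose level sets are ellipsoids, conjugate gradients [2] applied to $f^2$ need only $O(GR/\varepsilon)$ steps.

Wolfe [3] and Lemaréchal [4] extended conjugate directions to nondifferentiable functions. Nurminskii and Tien [5] gave a version whose packet of subgradients has a size fixed in advance. They established convergence for strongly convex functions and coincidence with conjugate gradients for quadratics. They also observed fast convergence on a test problem that combines jumps of the gradient with ravine-shaped level sets. Coincidence on quadratics, however, gives no rate for a function that only resembles a quadratic. This leaves the question whether a method with small memory can cross a nonsmooth ravine provably faster than the subgradient method, and by how much.

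The known ways to improve the rate use more memory or more structure. Space dilation [6] stores a matrix. Smoothing [7] needs an explicit representation of $f$, and universal methods [8] accelerate when the gradient is Hölder continuous. Recent black-box methods exploit an active manifold [9] or a small number of smooth pieces [10, 11]. Closest to our setting is [12], where only $f(x)-f_\star\le\frac L2\operatorname{dist}(x,\operatorname{Argmin}f)^2$ is assumed. The optimal error after $T$ calls is then of order $LR^2/T$, so no acceleration is possible.

We make assumptions only on the shape and growth of the level sets $S_\Delta=\{x:f(x)\le f_\star+\Delta\}$. A Euclidean seminorm means the square root of a nonnegative quadratic form. Let $D\ge1$ and $P\ge2$.

**A1.** For every $\Delta>0$ there is a Euclidean seminorm $|\cdot|_\Delta$ such that

$$\{x:|x-x^\star|_\Delta\le 1/D\}\subset S_\Delta\subset\{x:|x-x^\star|_\Delta\le1\}.$$

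**A2.** $f(x^\star+2e)-f_\star\le P\,(f(x^\star+e)-f_\star)$ for all $e\in E$.

The ellipsoids in **A1** are unknown, may be arbitrarily elongated, and may change shape with $\Delta$. The complexity is governed by the number

$$\nu=\nu(D)=1+\frac2\pi\arcsin\frac1D. \tag{2}$$

Sections 2 and 3 give a packet method that attains any exponent above $2/\nu$ under **A1** and **A2**. Section 4 reaches the limiting exponent itself for functions comparable with a quadratic. Section 5 proves matching lower bounds for deterministic methods in high dimension when $D>1$.

Several tools are borrowed. The level scheme and its stopping test follow [13, 14]. Averaging over nested blocks comes from the Gurarii–James estimates for bases [15, 16]. Section 4 uses the frequency-domain analysis of algorithms [17]. Momentum of fractional order and its finite-memory approximation were proposed by Yarotsky [18] for stochastic quadratic problems. The lower bound combines the resisting oracle of [1] with Babenko's power weights [19] and the angle estimate of Helson and Szegő [20].

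## 2. METHOD OF NESTED PACKETS WITH CONSTRAINED MEMORY

The method makes working steps by projection onto the cuts in its packet. It also makes tentative steps, called *probes*, at weighted averages of earlier points. A cut obtained by averaging over a longer history stays in the packet longer.

The parameters are integers $b\ge2$, $N\ge1$ and numbers $0<\beta<1/2$, $M\ge4$. The averaging weights are defined by

$$(1-z)^{-\beta}=\sum_{k\ge0}\varphi_kz^k,\qquad \varphi_k=\prod_{i=1}^k\Big(1-\frac{1-\beta}{i}\Big)\in\big(0,(k+1)^{\beta-1}\big]. \tag{3}$$

**Initialization.** Take $g^0\in\partial f(x^0)$. Set the record point $\bar x=x^0$ and the lower bound $\underline f=f(x^0)-R\|g^0\|$.

**Stage.** Put $\bar f=f(\bar x)$, and stop if $\bar f-\underline f\le\varepsilon$. Otherwise put $\delta=(\bar f-\underline f)/4$, empty the packet, and set the counter $i=0$, so that the working point is again $x^0$. Run blocks of order $N$ one after another until one of the rules below ends the stage. Then begin a new stage.

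**Probe at a point $y$.**

*Step 1.* If $f(y)\le\bar f-\delta$, set $\bar x=y$ and end the stage.

*Step 2.* If $f(y)\le\bar f+(M+1)\delta$, put $w=y$. Otherwise find by bisection a point $w\in[\bar x,y]$ with

$$\bar f+M\delta\le f(w)\le\bar f+(M+1)\delta. \tag{4}$$

*Step 3.* Take any $g\in\partial f(w)$ and add to the packet the cut

$$\ell(x)=f(w)+\langle g,x-w\rangle-\bar f+2\delta\le0. \tag{5}$$

**Block of order 0.** Let $x^{i+1}$ be the projection of $x^i$ onto the set defined by the cuts in the packet. If this set is empty, or if $\sum_{k=0}^{i}\|x^{k+1}-x^k\|^2>R^2$, set $\underline f=\bar f-2\delta$ and end the stage. Otherwise accept $x^{i+1}$ and increase $i$ by one. Delete the cut made by the preceding block of order 0, if there is one. Probe at $x^i$ and return $x^i$.

**Block of order $j\ge1$.** For $t=0,\dots,b-1$, run a block of order $j-1$, call its output $y_t$, and, if $t<b-1$, probe at

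$$\sum_{k=0}^t\varphi_{t-k}y_k\Big/\sum_{k=0}^t\varphi_{k}. \tag{6}$$

Then delete the $b-1$ cuts made at the points (6) and return $(y_0+\dots+y_{b-1})/b$.

The packet contains at most $(b-1)N+1$ cuts, and the method stores $O(bN)$ vectors. The output of a block is the mean of its working points. Consequently:

**(C)** *In every block, each $y_k$ with $k>t$ satisfies the cut made at the point* (6).

This property takes the place of conjugacy.

## 3. CONVERGENCE OF THE ALGORITHM

Let $G$ bound the norms of the subgradients on $\{x:f(x)\le f(x^0)+MR\|g^0\|\}$. A global Lipschitz constant will do. The method does not use $G$.

**Theorem 1.** *Let $0<\varepsilon\le GR$.*

(a) *For every convex $f$, the method stops with $f(\bar x)-f_\star\le\varepsilon$ after $O((GR/\varepsilon)^2)$ probes. Each probe uses at most one subgradient and $O(\log(2GR/\varepsilon))$ values of $f$.*

(b) *Let $0<\gamma<\nu(D)-1$. There are $b,\beta,M,C$, depending only on $D,P,\gamma$, such that for every $N$ and every $f$ satisfying* **A1** *and* **A2** *the number of probes is at most*

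$$C\left[\Big(\frac{GR}{\varepsilon}\Big)^{2/(1+\gamma)}+b^{-\gamma N}\Big(\frac{GR}{\varepsilon}\Big)^{2}\right]. \tag{7}$$

(c) *The choice $b=2$, $M=4$ needs no knowledge of $D$ or $P$. Under* **A1** *and* **A2** *it gives* (7) *with $\gamma=1/(4050D^2P^2)$ and $C=C(D,P)$.*

Thus the bound improves geometrically with the memory until the first term dominates. This happens at the latest when $N\ge2\log_b(GR/\varepsilon)$.

**Proof of (a).** If $f_\star\le\bar f-2\delta$, then $x^\star$ satisfies all cuts of the stage, and

$$\|x^{k+1}-x^k\|^2\le\|x^k-x^\star\|^2-\|x^{k+1}-x^\star\|^2.$$

In that case neither test in a block of order 0 can raise $\underline f$. Hence $\underline f\le f_\star$ always holds, and $\bar f-f_\star\le4\delta$.

For a probe that produces a cut, write $y-\bar x=\tau(w-\bar x)$ with $\tau\ge1$, taking $\tau=1$ if $w=y$. Then

$$\ell(y)\ge\tau\delta. \tag{8}$$

For $w=y$ this follows from Step 1. Otherwise (4) gives $\langle g,w-\bar x\rangle\ge f(w)-\bar f\ge M\delta$, so $\ell(y)=\ell(w)+(\tau-1)\langle g,w-\bar x\rangle\ge\tau M\delta$.

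Put $\Gamma=GR/\delta$, and let $x^1,\dots,x^{T+1}$ be accepted points of the stage. For $1\le i\le T$, the point $x^{i+1}$ satisfies the cut made at $x^i$. By (8), $\|x^{i+1}-x^i\|\ge\delta/G$, and therefore

$$T\le\Gamma^2. \tag{9}$$

So the stage is finite. From now on $T+1$ is the total number of its accepted points. At most two probes follow each of them.

Each stage multiplies $\delta$ by at most $3/4$, and $4\le\Gamma\le4GR/\varepsilon$. Summing (9) over the stages gives the stated number of probes.

Finally, by (9) and the Cauchy–Schwarz inequality, all points probed in this and earlier stages lie within $R\Gamma$ of $x^0$. The points of $[\bar x,y]$ satisfying (4) form a segment of length at least $\delta/G$. Bisection therefore takes $O(\log\Gamma)$ steps. ∎

Parts (b) and (c) rest on two lemmas. Assume **A1** and **A2**, fix a stage, and put

$$\Delta=\bar f+M\delta-f_\star\in[M\delta,(M+4)\delta].$$

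Write $|\cdot|$ for $|\cdot|_\Delta$ and $(\cdot,\cdot)$ for the corresponding bilinear form.

**Lemma 1.** *Let $M\ge4P^k$ for an integer $k\ge0$, and put $\eta=2^{-k}$, $\Lambda=DP(M+5)$. Suppose that $x$ satisfies the cut made at $y$. Then $u=y-\bar x$ and $v=x-\bar x$ satisfy*

$$\|u-v\|\ge\frac\delta G\max\Big\{1,\frac{|u|}3\Big\},\qquad |u-v|\ge\frac1\Lambda\max\Big\{1,\frac{|u|}3\Big\}. \tag{10}$$

*If $c_\eta=(1/D-\eta)/(1+2\eta)$ is positive and $s_\eta=\sqrt{1-c_\eta^2}$, then also*

$$(u,v)\le s_\eta|u||v|+3(|u|+|v|). \tag{11}$$

**Proof.** Applying **A2** $k$ times gives $f(x^\star+2^k(\bar x-x^\star))-f_\star\le4\delta P^k\le\Delta$. Hence $|\bar x-x^\star|\le\eta$. Since $1/M\le\eta$, we have $f(w)-f_\star\le\Delta+\delta\le(1+\eta)\Delta$. Convexity and **A1** give $|w-x^\star|\le1+\eta$. Thus

$$|w-\bar x|\le1+2\eta\le3,\qquad |u|\le3\tau.$$

Let $|e|\le1/D$, so that $x^\star+e\in S_\Delta$. At the midpoint of $w$ and $x^\star+e$, the value of $f$ is at most $f_\star+\Delta+\delta$. By **A2**,

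$$\langle g,e\rangle\le f(w+e)-f_\star\le P(M+5)\delta.$$

Hence $\langle g,e\rangle\le\Lambda\delta|e|$ for all $e$. By (8), $\langle g,u-v\rangle=\ell(y)-\ell(x)\ge\tau\delta$, and both parts of (10) follow.

If $w=y$, then $|u|\le3$ and (11) is immediate. Otherwise $f(w)\ge f_\star+\Delta$. The functional $\langle g,\cdot\rangle$ is nonzero and bounded by a multiple of $|\cdot|$, so it is a positive multiple of $(a,\cdot)$ for some $a$ with $|a|=1$.

Since $x^\star+a/D\in S_\Delta$, the subgradient inequality gives $(a,w-x^\star)\ge1/D$. Therefore $(a,w-\bar x)\ge1/D-\eta\ge c_\eta|w-\bar x|$, that is, $(a,u)\ge c_\eta|u|$. Also, $\ell(x)\le0<\ell(w)$ gives $(a,v)\le(a,w-\bar x)\le3$. Writing $u=(a,u)a+u'$, where $|u'|\le s_\eta|u|$, we obtain $(u,v)\le3|u|+s_\eta|u||v|$. ∎

Inequality (11) bounds the angle between the past and the future of the trajectory in the unknown metric. The next lemma turns this bound into cancellation in the mean.

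**Lemma 2.** *Let $0\le s<\cos\pi\beta$. For vectors $e_0,\dots,e_{b-1}$ put*

$$u_t=\sum_{k\le t}\varphi_{t-k}e_k,\qquad v_t=\sum_{k>t}\varphi_{k-t}e_k.$$

*Suppose that $(u_t,v_t)\le s|u_t||v_t|+3b(|u_t|+|v_t|)$ for $0\le t<b$. Then*

$$\Big|\frac1b\sum_k e_k\Big|^2\le C_0\Big(b^{-2\beta}\,\frac1b\sum_k|e_k|^2+21b^2\Big),\qquad C_0=\frac{8}{(1-2\beta)(\cos\pi\beta-s)^2}. \tag{12}$$

**Proof.** Extend $e_k$ by zero, and define $u_t,v_t$ for all integers $t$. These sequences are square summable by (3). Put $X^2=\sum_t|u_t|^2$ and $Y^2=\sum_t|e_t|^2$.

Let $\varphi(z)=(1-z)^{-\beta}$ and $e(z)=\sum e_kz^k$. On the unit circle, the Fourier series of $u_t$ and $v_t+e_t$ are $\varphi e$ and $\overline\varphi e$. Since $|\arg\varphi^2|\le\pi\beta$, Parseval's identity gives

$$\sum_t|v_t+e_t|^2=X^2,\qquad \sum_t(u_t,v_t+e_t)\ge X^2\cos\pi\beta.$$

Only $0\le t<b$ contribute to the last sum. The hypothesis and the Cauchy–Schwarz inequality yield

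$$X^2\cos\pi\beta\le XY+sX(X+Y)+3b^{3/2}(2X+Y).$$

If $X>Y$, it follows that

$$(\cos\pi\beta-s)X\le2Y+9b^{3/2}. \tag{13}$$

If $X\le Y$, (13) is trivial.

The Taylor coefficients $\psi_k$ of $(1-z)^{\beta-1}$ satisfy $0<\psi_k\le(k+1)^{-\beta}$, as in (3). Since $(1-z)^{\beta-1}\varphi(z)=(1-z)^{-1}$,

$$\Big|\sum_ke_k\Big|^2=\Big|\sum_{t=0}^{b-1}\psi_{b-1-t}u_t\Big|^2\le\frac{b^{1-2\beta}}{1-2\beta}X^2.$$

Together with (13), this proves (12). ∎

**Proof of Theorem 1(b).** Choose $\beta$ with $\gamma<2\beta<\nu-1$. By (2), $\sin\pi\beta<1/D$. Take $k$ so large that $c_\eta>\sin\pi\beta$, and put $M=4P^k$. Then $s=s_\eta<\cos\pi\beta$. Since $C_0$ does not depend on $b$, we can choose $b$ with $C_0b^{-2\beta}\le b^{-\gamma}$.

Consider a completed block of positive order, and put $e_t=y_t-\bar x$. For $t<b-1$, the vector $u_t$ is a positive multiple of $y-\bar x$, where $y$ is the point (6). The vector $v_t$ is a positive multiple of $x-\bar x$, where $x$ is a convex combination of $y_{t+1},\dots,y_{b-1}$. Both multipliers are at most $b$, and $v_{b-1}=0$. By (C) and (11), Lemma 2 applies.

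The probe with $t=0$ is made at $y_0$, so (10) also gives

$$\frac1b\sum_t|e_t|^2-\Big|\frac1b\sum_te_t\Big|^2\ge\frac{|e_0-e_1|^2}{2b}\ge\frac1{2b\Lambda^2}. \tag{14}$$

Suppose $T\ge1$, and let $j\le N$ be the largest integer with $b^j\le T$. The first $\lfloor T/b^j\rfloor$ blocks of order $j$ are completed and contain at least $T/2$ working points. For $0\le i\le j$, let $V_i$ be the mean of $|y-\bar x|^2$ over the outputs $y$ of their subblocks of order $i$.

The first inequality in (10) gives $\sum_{i=1}^T|x^i-\bar x|^2\le9\Gamma^2$. Hence

$$V_0\le18\Gamma^2/T. \tag{15}$$

Averaging (12) and (14) over the blocks, we obtain, with $C_1=21C_0b^2$,

$$V_{i+1}\le b^{-\gamma}V_i+C_1,\qquad V_{i+1}\le V_i-\frac1{2b\Lambda^2}. \tag{16}$$

Put $V_*=C_1/(1-b^{-\gamma})$ and $i_0=\lceil2b\Lambda^2(V_*+1)\rceil$. If $j\ge i_0$, the second inequality in (16) and $V_j\ge0$ give $V_{j-i_0}\ge V_*+1$. The first says that $V_{i+1}-V_*\le b^{-\gamma}(V_i-V_*)$, so $V_0\ge b^{\gamma(j-i_0)}$. By (15),

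$$T\le18\,b^{\gamma i_0}\,b^{-\gamma j}\,\Gamma^2.$$

For $j<i_0$ the same bound follows from (9). Either $j=N$ or $b^j>T/b$, and in both cases

$$T\le C'\big(\Gamma^{2/(1+\gamma)}+b^{-\gamma N}\Gamma^2\big),\qquad C'=C'(D,P,\gamma).$$

A stage has at most $2(T+1)$ probes. Summing over the geometrically increasing values of $\Gamma$ proves (7). ∎

**Proof of Theorem 1(c).** Use Lemma 1 with $k=0$, so that $\Lambda=9DP$. By (10), $|e_0|\le3\Lambda|e_0-e_1|$, and hence $|e_1|\le4\Lambda|e_0-e_1|$. The parallelogram identity gives

$$V_{i+1}\le\Big(1-\frac1{50\Lambda^2}\Big)V_i\le2^{-\gamma}V_i.$$

Thus (16) holds with $C_1=0$, and the rest of the proof of (b) is unchanged. ∎

## 4. RELATION WITH THE METHOD OF CONJUGATE GRADIENTS

On quadratics, conjugate gradients have error $O(LR^2T^{-2})$ and, in the positive definite case, complexity $O(\sqrt{L/\mu}\,\log(1/\varepsilon))$. We now find the counterparts of these bounds for convex functions satisfying

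$$\frac{q(x)}{D^2}\le f(x)-f_\star\le q(x),\qquad q(x)=\tfrac12\langle A(x-x^\star),x-x^\star\rangle,\qquad 0\preceq A\preceq LI. \tag{17}$$

Here $A$ is unknown and $D>1$. Condition (17) implies **A1**, and **A2** with $P=4D^2$. It allows jumps of the gradient arbitrarily close to $x^\star$.

Let $(1-z)^{-\nu}=\sum\omega_kz^k$, $W_t=(t+1)(t+2)/2$ and $h=1/(30L)$. With arbitrary $g^i\in\partial f(x^i)$, define

$$x^t=x^0-\frac h{W_t}\sum_{i<t}(1+\omega_{t-i})W_ig^i,\qquad \hat x^T=\binom{T+4}4^{-1}\sum_{t=0}^T(T+1-t)W_tx^t. \tag{18}$$

The weights in $\hat x^T$ sum to one. Gradient descent sums the gradients once, and undamped momentum sums them twice. Method (18) sums them a fractional number $\nu$ of times.

**Theorem 2.** *Let $f$ be convex and satisfy* (17) *with $D>1$. After $T\ge1$ subgradient calls,*

$$f(\hat x^T)-f_\star\le q(\hat x^T)\le C\,L\,\|x^0-x^\star\|^2\,T^{-\nu}. \tag{19}$$

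*For a given $T$, the coefficients $\omega_k$ can be modified so that* (19) *still holds and only $O(\log^2 2T)$ vectors are stored.*

*If also $A\succeq\mu I$ with known $\mu>0$, then restarts multiply the distance to $x^\star$ by at most $\varepsilon\le1/2$ in $O((L/\mu)^{1/\nu}\log(1/\varepsilon))$ calls, with $O(\log^2(2L/\mu))$ stored vectors. All constants depend only on $D$.*

Put $c=1/D=\cos\theta$ and $s=\sin\theta$, where $0<\theta<\pi/2$. Then $\nu\pi/2=\pi-\theta$. Define

$$\Psi(w)=1+c^2|w|^2-2\operatorname{Re}w,\qquad \alpha=\frac{c^2s^2}{1296},\qquad \xi=\frac1{1-z},\qquad m=\frac{(1-|z|)^2}{|1-z|^2}\le1.$$

**Lemma 3.** *Let $|z|<1$, $0\le\lambda\le L$ and $w=\lambda h(2-\xi-\xi^\nu)$. Then*

$$\Psi(w)\ge2\alpha m(1+|w|^2),\qquad \lambda h|\xi|^\nu\le|w|+\tfrac1{15}.$$

**Proof.** By symmetry, take $\xi=re^{i\phi}$ with $0\le\phi<\pi/2$. We have $r\ge\operatorname{Re}\xi>1/2$ and $\cos^2\phi\ge m$. The angle between $\xi$ and $\xi^\nu$ is less than $\pi/2$, so $|\xi+\xi^\nu|\ge r^\nu$. This proves the second inequality.

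For the first, write $e^{i\theta}w=p-id$ with real $p,d$. Then

$$\Psi(w)=(1-cp)^2+c^2d^2+2sd,\qquad d=\lambda h\big[r\sin(\theta+\phi)-2s+r^\nu\sin(\theta+\nu\phi)\big].$$

Suppose first that $r\sin(\theta+\phi)\ge2s$. The function $\sin(\theta+\nu\phi)$ is concave on $[0,\pi/2]$, with end values $s$ and $0$. It is therefore at least $s(1-2\phi/\pi)\ge(2s/\pi)\cos\phi$. Also $|w|\le\lambda h(2+r+r^\nu)\le11\lambda hr^\nu$. Hence $d\ge\chi|w|$, where $\chi=s\cos\phi/18$.

It follows that $\Psi(w)\ge|1-ce^{i\theta}w|^2\ge c^2\chi^2|w|^2$. The middle expression is also at least $\chi^2$. This is clear for $w=0$, and otherwise the distance from $1$ to the line $\mathbb Re^{i\theta}w$ is $d/|w|$. Thus $\Psi(w)\ge\frac12c^2\chi^2(1+|w|^2)$, as required.

Now suppose that $r\sin(\theta+\phi)<2s$, that is, $s\operatorname{Re}\xi+c\operatorname{Im}\xi<2s$. Then $\operatorname{Re}\xi<2$ and $\operatorname{Im}\xi<2s/c$, so $r<2/c$. Since $\nu-1\le c$, we get $cr^\nu\le4c^{-c}<6$. Since $\cos\nu\phi\ge-c$,

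$$\operatorname{Re}w\le\lambda h\,(3/2+cr^\nu)\le1/4.$$

Hence $\Psi(w)\ge\frac12+c^2|w|^2$, which suffices. ∎

**Proof of Theorem 2.** Let $g\in\partial f(x)$. For every $e$,

$$f(x)+\langle g,x^\star+e-x\rangle\le f_\star+\tfrac12\langle Ae,e\rangle.$$

Thus $g$ is orthogonal to $\ker A$, and $g=A^{1/2}a$ with $a$ in the range of $A$. Maximizing over $e$ gives

$$\langle g,x-x^\star\rangle\ge f(x)-f_\star+\tfrac12\|a\|^2.$$

Put $y_t=W_tA^{1/2}(x^t-x^\star)$, and write $W_tg^t=A^{1/2}a_t$ in the same way. The lower bound in (17) gives

$$Q(a_t,y_t):=\|a_t\|^2+c^2\|y_t\|^2-2\operatorname{Re}\langle a_t,y_t\rangle\le0. \tag{20}$$

For the analysis only, continue (18) with $g^t=\nabla q(x^t)$ for $t\ge T$. This leaves $\hat x^T$ unchanged. For such $t$ we have $a_t=y_t$, so (20) remains true.

Work in an orthonormal eigenbasis of $A$. Consider a coordinate with eigenvalue $\lambda$, and let $e$ be that coordinate of $x^0-x^\star$. By (18), the generating functions of $y_t$ and $a_t$ in this coordinate satisfy

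$$y(z)=\sqrt\lambda\,\xi^3e+w(z)a(z), \tag{21}$$

with $w$ as in Lemma 3. Put $\rho=1-1/(2T)$. We use the lemma only through the inequalities

$$\Psi(w)\ge\alpha m(1+|w|^2),\qquad \lambda h|\xi|^\nu\le1+|w|^2,\qquad |z|\le\rho. \tag{22}$$

Since $\Psi(1)<0$, we have $w\ne1$ on this disk. The difference $a(z)-y(z)$ is a polynomial. Solving the formal identity (21) for $y$ therefore shows that both series converge in a neighborhood of the disk.

Fix $z$ with $|z|=\rho$. Decompose $(a,y)\in\mathbb C^2$ as $p_1+p_2$, where $p_1$ lies on the line $y=wa$ and $p_2$ is orthogonal to it. By (21) and (22),

$$Q(p_1)\ge\alpha m\|p_1\|^2,\qquad \|p_2\|^2=\frac{\lambda|\xi|^6e^2}{1+|w|^2}\le30L|\xi|^{6-\nu}e^2.$$

The Hermitian form $Q$ has norm at most 2, so

$$Q(a,y)\ge\alpha m\|p_1\|^2-4\|p_1\|\|p_2\|-2\|p_2\|^2\ge\frac{\alpha m}2|y|^2-\frac{11}{\alpha m}\|p_2\|^2.$$

Sum over the coordinates and take the mean over $|z|=\rho$, denoted by $\int$. By Parseval's identity and (20), the left side becomes $\sum_t\rho^{2t}Q(a_t,y_t)\le0$. On this circle, $m=|\xi|^2/(4T^2)$, $|\xi|\le2T$ and $\int|\xi|^2=(1-\rho^2)^{-1}\le2T$. Taking $R=\|x^0-x^\star\|$, we obtain

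$$\int\|\xi y\|^2\le C_2LR^2T^4\int|\xi|^{4-\nu}\le C_3LR^2T^{7-\nu},$$

where $C_2,C_3$ depend only on $D$.

The coefficients of $\xi y$ are $Y_t=y_0+\dots+y_t$, and $\rho^{2T}\ge1/4$. Therefore

$$\binom{T+4}4^2\,2q(\hat x^T)=\Big\|\sum_{t=0}^TY_t\Big\|^2\le4(T+1)\,C_3LR^2T^{7-\nu}.$$

This proves (19).

To bound the memory, we first note that $\omega_1,\dots,\omega_T$ may each be changed by at most $\alpha/(4T^3)$. On $|z|\le\rho$ we have $m\ge1/(16T^2)$, so $w$ changes by at most $\sigma=\alpha/(120T^2)\le\alpha m/7$. Then $\Psi(w)$ decreases by at most $3\sigma(1+|w|^2)$, and $1+|w|^2$ grows by at most a factor $1+2\sigma$. By Lemma 3, (22) still holds, and hence so does (19).

Now $\omega_k=\sum_{i\le k}\pi_i$, where $\pi_i$ is the $i$th Taylor coefficient of $(1-z)^{1-\nu}$. This coefficient is the $i$th moment of the beta distribution on $[0,1]$ with parameters $\nu-1$ and $2-\nu$. We replace that distribution by a discrete one. For an integer $J\ge1$, move the mass of $[1-2^{-J},1]$ to the point $1$. On each interval $[1-2^{-j},1-2^{-j-1}]$, $0\le j<J$, use the $J$-point Gauss quadrature of the restricted measure.

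The function $u^i$ is bounded by 1 on the disk centered at the midpoint of such an interval with radius three times its half-length. On the interval, it therefore differs from its Taylor polynomial of degree $2J-1$ by at most $\frac32\,9^{-J}$. The quadrature is exact for this polynomial and has positive weights. On $[1-2^{-J},1]$ we have $1-u^i\le T2^{-J}$ for $i\le T$.

It follows that each $\pi_i$ with $1\le i\le T$ changes by at most $T2^{-J}$, and each $\omega_k$ with $k\le T$ by at most $T^22^{-J}$. So $J=O(\log2T)$ suffices. The new coefficients are linear combinations of $1$, $k$ and at most $J^2$ geometric sequences $u^k$. Convolution with each of these is updated by a recurrence on at most two vectors.

Finally, if $A\succeq\mu I$, then (19) gives $\|\hat x^T-x^\star\|^2\le2C(L/\mu)T^{-\nu}\|x^0-x^\star\|^2$. Each run of $T=\lceil(8CL/\mu)^{1/\nu}\rceil$ calls thus halves the distance, and we restart from $\hat x^T$. ∎

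## 5. WORST-CASE PIECEWISE-QUADRATIC FUNCTION

The exponent $\nu$ cannot be improved, even with unlimited memory and an oracle that returns $f(x)$ together with the whole of $\partial f(x)$.

**Theorem 3.** *Let $D>1$, $T\ge1$ and $\dim E\ge3T+1$, and fix $x^0$ and $R>0$. For every deterministic method that makes $T$ calls to this oracle and outputs $\hat x$, the following functions exist, each with $\|x^0-x^\star\|=R$.*

(a) *For any $0<\mu<L$, a maximum $f$ of $2T$ convex quadratics that satisfies* (17) *with $A\succeq\mu I$ and for which*

$$\|\hat x-x^\star\|^2\ge\tfrac12\rho^{2T}R^2,\qquad \rho=\frac{(L/\mu)^{1/\nu}-1}{(L/\mu)^{1/\nu}+1}.$$

(b) *For any $L>0$, a convex $f$ that satisfies* (17) *and for which*

$$f(\hat x)-f_\star\ge \frac{LR^2}{16D^2(4T)^\nu}.$$

(c) *For any $G>0$, a convex $G$-Lipschitz $f$ that satisfies* **A1***, and* **A2** *with $P=2$, and for which*

$$f(\hat x)-f_\star\ge \frac{GR}{3D(4T)^{\nu/2}}.$$

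**Proof.** We begin with (a). Put $n=2T$ and $p^\star=(1,\rho,\dots,\rho^{n-1})$. By translation and scaling, assume $x^0=0$, $R=\|p^\star\|$, $L=(1+\rho)^\nu$ and $\mu=(1-\rho)^\nu$.

Identify $\mathbb R^n$ with the polynomials of degree less than $n$. For real $a$, let $Z^a$ be multiplication by $(1-\rho z)^a$ modulo $z^n$. These lower triangular matrices satisfy $Z^aZ^{a'}=Z^{a+a'}$ and $\|Z^a\|\le\max_{|z|=1}|1-\rho z|^a$. Hence the spectrum of $A_0=(Z^{\nu/2})^{\mathsf T}Z^{\nu/2}$ lies in $[\mu,L]$. Also, $Zp^\star$ is the constant polynomial $1$.

Let $\Pi_j$ retain the first $j$ coefficients. With $\theta=\arccos(1/D)$, put $\zeta=1-\nu/2=\theta/\pi$, $\theta'=2\zeta\arcsin\rho<\theta$ and $c'=\cos\theta'>1/D$. We claim that

$$\|Z^{-\zeta}\Pi_jZ^{\zeta}\|\le1/c',\qquad 1\le j\le n. \tag{23}$$

For $v\in\mathbb R^n$, split the full series $(1-\rho z)^\zeta v(z)$ as $y_1+y_2$, where $y_1$ consists of its first $j$ terms. Let $\|\cdot\|_\Omega$ be the mean-square norm on the unit circle with weight $\Omega=|1-\rho z|^{-2\zeta}$. Then

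$$\|y_1+y_2\|_\Omega=\|v\|,\qquad \|Z^{-\zeta}\Pi_jZ^\zeta v\|\le\|y_1\|_\Omega.$$

On the circle, the analytic function $F=c'(1-\rho z)^{-2\zeta}$ has modulus $c'\Omega$ and argument in $[-\theta',\theta']$. Hence $|\Omega-F|\le\Omega\sin\theta'$. The mean of $\overline{y_1}y_2F$ is zero, because $y_2F$ contains only powers $z^k$ with $k\ge j$. Therefore

$$|\langle y_1,y_2\rangle_\Omega|\le\sin\theta'\,\|y_1\|_\Omega\|y_2\|_\Omega.$$

This gives $\|y_1+y_2\|_\Omega\ge c'\|y_1\|_\Omega$ and proves (23).

Choose $c'>c_1>\dots>c_n=1/D$, and define

$$f_0(p)=\frac12\max_{1\le j\le n}c_j^2\,\|Z^{-\zeta}\Pi_j(Zp-1)\|^2. \tag{24}$$

We have $Zp-1=Z^\zeta Z^{\nu/2}(p-p^\star)$. By (23), each piece of (24) is at most $q_0(p)=\frac12\|Z^{\nu/2}(p-p^\star)\|^2$. The last piece equals $q_0/D^2$. Thus $q_0/D^2\le f_0\le q_0$.

Suppose $p$ is supported on the first $t<n$ coordinates. Then $Zp-1$ is nonzero and supported on the first $t+1$. The pieces with $j>t+1$ are strictly smaller than piece $t+1$. The gradient of piece $j$ is supported on the first $j$ coordinates, since $Z^{\mathsf T}$ is upper triangular. Hence every element of $\partial f_0(p)$ is supported on the first $t+1$ coordinates.

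For a matrix $U$ with orthonormal columns $u_1,\dots,u_n\in E$, put

$$f(x)=f_0(U^{\mathsf T}x)+\frac\mu2\|x-UU^{\mathsf T}x\|^2.$$

This function satisfies (17) with $x^\star=Up^\star$, $f_\star=0$ and $A=UA_0U^{\mathsf T}+\mu(I-UU^{\mathsf T})$.

Denote the queries by $x_0,\dots,x_{T-1}$, and put $x_T=\hat x$. When $x_t$ is announced, choose $u_{t+1}$ orthogonal to $x_0,\dots,x_t$ and $u_1,\dots,u_t$. At the end, choose the remaining columns orthogonal to all the $x_t$ and to all earlier columns. The dimension permits these choices.

Then $U^{\mathsf T}x_t$ is supported on the first $t$ coordinates. The answer at $x_t$ depends only on $u_1,\dots,u_{t+1}$, so the answers are consistent with the final $U$. Consequently,

$$\|\hat x-x^\star\|^2\ge\sum_{k=T}^{2T-1}\rho^{2k}=\frac{\rho^{2T}}{1+\rho^{2T}}R^2,$$

which proves (a).

For (b), take $\mu=L(4T-1)^{-\nu}$. Then $\rho=1-1/(2T)$ and $\rho^{2T}\ge1/4$. Now use $f(\hat x)\ge\mu\|\hat x-x^\star\|^2/(2D^2)$.

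For (c), take $L=G^2$ in (b) and replace $f$ by $\sqrt{2f}$. This is a norm of $x-x^\star$ bounded by $G\|x-x^\star\|$. It is therefore convex and $G$-Lipschitz, and it satisfies **A2** with $P=2$. It has the same family of level sets as $f$, so **A1** holds. Its oracle can be simulated from that of $f$, since no query equals $x^\star$. Taking the square root in (b) completes the proof. ∎

Part (b) matches (19) up to a factor depending on $D$. Part (a) matches the linear rate in Theorem 2 when $L/\mu\ge2$. Part (c) and Theorem 1 show that, for fixed $D>1$ and $P\ge2$, the dimension-free deterministic complexity of $G$-Lipschitz convex functions satisfying **A1** and **A2** is

$$(GR/\varepsilon)^{2/\nu+o(1)}\quad\text{as }GR/\varepsilon\to\infty,\qquad \frac2\nu=\frac{\pi}{\pi-\arccos(1/D)}. \tag{25}$$

The support property of (24) also applies to the methods of [3, 5], whose iterates move in the span of the subgradients at earlier iterates. The lower bounds therefore hold for their iteration counts even if exact line searches are free.

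## 6. EXAMPLES

Some values of the exponent in (25) are as follows.

| $D$ | $\to1$ | $1.1$ | $\sqrt2$ | $2$ | $10$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| $2/\nu$ | $1$ | $\approx1.16$ | $4/3$ | $3/2$ | $\approx1.88$ | $2$ |

Consider first $f(x)=\sum_{i=1}^m|\langle a_i,x-x^\star\rangle|$ on $\mathbb R^n$, where the $a_i$ are independent centered Gaussian vectors with a common nonsingular covariance. The range of the matrix with rows $a_i$ is a uniformly random subspace of $\mathbb R^m$. For every $D>1$ and $m\ge C(D)n$, with high probability the $\ell_1$ norm on such a subspace is within a factor $D$ of a multiple of the Euclidean norm [21]. Then **A1** holds, and **A2** holds with $P=2$. Theorem 1 therefore gives exponents arbitrarily close to that of conjugate gradients for these polyhedral functions with exponentially many pieces, however ill-conditioned the covariance is.

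The second example shows why the ellipsoids are allowed to depend on the level. Suppose

$$\Phi(e)/K\le f(x^\star+e)-f_\star\le\Phi(e),\qquad \Phi(e)=\|B_1e\|+\|B_2e\|^2,$$

with $K\ge1$ and arbitrary matrices $B_1,B_2$. Such a mixture of linear and quadratic growth is typical of minimax problems like the test problem in [5]. Put

$$|e|_\Delta=K^{-1}\big(\|B_1e\|^2/\Delta^2+\|B_2e\|^2/\Delta\big)^{1/2}.$$

Then $\Phi(e)\le K\Delta$ implies $|e|_\Delta\le1$, and $|e|_\Delta\le1/(2K)$ implies $\Phi(e)\le\Delta$. Thus **A1** and **A2** hold with $D=2K$ and $P=4K$, whatever the matrices. When $f$ has only a few smooth pieces, the methods of [10, 11] give stronger bounds. Theorem 1 does not need that structure.

## 7. CONCLUSIONS

For convex functions satisfying **A1** and **A2**, part of the acceleration of conjugate gradients survives without differentiability. Its size is given by (25) and depends only on the distance of the level sets from ellipsoids. A logarithmic number of stored vectors suffices to approach the optimal exponent. For functions comparable with a positive definite quadratic, the optimal order of the linear rate is reached with memory independent of the accuracy, which is the constraint imposed in [5].

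The constants in Theorem 1(b) are very large near the optimal exponent, and the methods have not been tested numerically. The lower bounds do not cover general randomized methods. It also remains open whether an absolute constant number of stored vectors can give the optimal exponent.

## REFERENCES

1. Nemirovsky, A.S. and Yudin, D.B., *Problem Complexity and Method Efficiency in Optimization*, New York: Wiley, 1983.
2. Hestenes, M.R. and Stiefel, E., Methods of Conjugate Gradients for Solving Linear Systems, *J. Res. Natl. Bureau Standards*, 1952, vol. 49, pp. 409–436.
3. Wolfe, P., A Method of Conjugate Subgradients for Minimizing Nondifferentiable Functions, *Math. Program. Study*, 1975, vol. 3, pp. 145–173.
4. Lemaréchal, C., An Extension of Davidon Methods to Non-differentiable Problems, *Math. Program. Study*, 1975, vol. 3, pp. 95–109.
5. Nurminskii, E.A. and Tien, D., Method of Conjugate Subgradients with Constrained Memory, *Autom. Remote Control*, 2014, vol. 75, no. 4, pp. 646–656.
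6. Shor, N.Z., *Minimization Methods for Non-differentiable Functions*, Berlin: Springer, 1985.
7. Nesterov, Yu., Smooth Minimization of Non-smooth Functions, *Math. Program.*, 2005, vol. 103, pp. 127–152.
8. Nesterov, Yu., Universal Gradient Methods for Convex Optimization Problems, *Math. Program.*, 2015, vol. 152, pp. 381–404.
9. Davis, D. and Jiang, L., A Local Nearly Linearly Convergent First-Order Method for Nonsmooth Functions with Quadratic Growth, arXiv:2205.00064.
10. Zhang, Z. and Sra, S., Linearly Convergent Algorithms for Nonsmooth Problems with Unknown Smooth Regions, arXiv:2507.19465.
11. Lin, Z. and Zhang, Z., Accelerated Prox-Level Methods for Unknown Piecewise-Smooth Optimization I: Convex Optimization, arXiv:2601.14680.
12. Goujaud, B., Taylor, A., and Dieuleveut, A., Optimal First-Order Methods for Convex Functions with a Quadratic Upper Bound, arXiv:2205.15033.
13. Lemaréchal, C., Nemirovskii, A., and Nesterov, Yu., New Variants of Bundle Methods, *Math. Program.*, 1995, vol. 69, pp. 111–147.
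14. Kiwiel, K.C., The Efficiency of Subgradient Projection Methods for Convex Optimization, Part I: General Level Methods, *SIAM J. Control Optim.*, 1996, vol. 34, pp. 660–676.
15. Gurarii, V.I. and Gurarii, N.I., Bases in Uniformly Convex and Uniformly Smooth Banach Spaces, *Izv. Akad. Nauk SSSR, Ser. Mat.*, 1971, vol. 35, pp. 210–215.
16. James, R.C., Super-reflexive Spaces with Bases, *Pacific J. Math.*, 1972, vol. 41, pp. 409–419.
17. Lessard, L., Recht, B., and Packard, A., Analysis and Design of Optimization Algorithms via Integral Quadratic Constraints, *SIAM J. Optim.*, 2016, vol. 26, pp. 57–95.
18. Yarotsky, D., Corner Gradient Descent, arXiv:2504.12519.
19. Babenko, K.I., On Conjugate Functions, *Dokl. Akad. Nauk SSSR*, 1948, vol. 62, pp. 157–160.
20. Helson, H. and Szegő, G., A Problem in Prediction Theory, *Ann. Mat. Pura Appl.*, 1960, vol. 51, pp. 107–138.
21. Figiel, T., Lindenstrauss, J., and Milman, V.D., The Dimension of Almost Spherical Sections of Convex Bodies, *Acta Math.*, 1977, vol. 139, pp. 53–94.
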